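# Tight Bounds on Double-Sided Myopic Algorithms for Unconstrained Non-monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic double greedy algorithm of Buchbinder *et al.* is a $\frac13$-approximation for unconstrained submodular maximization. Huang and Borodin placed it in the class of *double-sided myopic algorithms* and proved inapproximations between $0.385$ and $0.450$, depending on the ordering and the queries allowed. We show that $\frac13$ is the correct constant in all of their deterministic models. On $4k$ items, even an adaptive priority algorithm with all subsets queries cannot beat $\frac{k+1}{3k+1}$. We also determine how the best ratio on $n$ items approaches $\frac13$. It is exactly $1/(1+2\cos\frac\pi n)$ for online algorithms, $\frac13+\Theta(\frac1{n\log n})$ for fixed priority algorithms, and $\frac13+\Theta(\frac1n)$ for adaptive priority algorithms. The three orderings therefore have provably different power.

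## 1 Introduction

Maximizing a non-negative submodular function without constraints generalizes Max-Cut and Max-Di-Cut. Feige, Mirrokni and Vondrák [6] proved that any constant ratio above $\frac12$ requires exponentially many value queries. Buchbinder, Feldman, Naor and Schwartz [4] matched this bound with the randomized double greedy algorithm. It visits each item once, and decides on it by comparing the gain from adding it to a growing set with the gain from deleting it from a shrinking set. Its deterministic version has ratio $\frac13$.

Could a better deterministic rule of the same kind exist? Such a rule might remember its whole history, look at more marginal values, or choose the order of the items. Huang and Borodin [7] formalized these possibilities as double-sided myopic algorithms. They left open the gap between $\frac13$ and their inapproximations, and asked whether the online, fixed priority and adaptive priority models differ in power. We settle both questions.

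### 1.1 Related Work

The closest work is [7], which adapts the priority framework of Borodin, Nielsen and Rackoff [2]. Its online bound of $\frac{2}{3\sqrt3}\approx0.385$ comes from the Max-Di-Cut bound of Bar-Noy and Lampis [1]. Its priority bounds come from functions on eight items found by linear programming, and it gives no bound for its strongest model. We know of no later improvement of these bounds. The tight example in [4] concerns only the double greedy rule itself.

Buchbinder and Feldman [3] obtain ratio $\frac12$ deterministically by maintaining many partial solutions, so their algorithm is not myopic. Pena and Borodin [9] study such parallel extensions of online algorithms. Buchbinder, Feldman and Schwartz [5] treat a one-sided online model with preemption. For Max-Sat, limits on priority and online algorithms are due to Poloczek [10] and Lalani [8], among others.

We use three earlier ideas. The accounting in Lemma 2.1 is the double greedy analysis of [4]. Defeating a priority rule by making the remaining items indistinguishable is the method of [7]. Escalating weights until an online algorithm must make a bad decision, and answering with a non-greedy rule, are in the spirit of [1].

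### 1.2 Basic Definitions

Let $\mathcal N$ be a set of $n$ items, let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$, and put $\bar f(S)=f(\mathcal N\setminus S)$. For $u\notin S$ write
$$\rho(u|S)=f(S+u)-f(S),\qquad \bar\rho(u|S)=\bar f(S+u)-\bar f(S).$$
The function $f$ is *submodular* if $\rho(u|S)$ is non-increasing in $S$. A function is *supermodular* if its negative is submodular. We write OPT for $\max_S f(S)$ and ALG for the value of an algorithm's output.

We use $x^+=\max(x,0)$, and $[\cdot]$ for the indicator of a condition. For an integer $i$ let $T(i)=i(i+1)/2$ if $i\ge0$ and $T(i)=0$ otherwise. This function is convex.

We need two standard facts.

- **(F1)** For fixed $Z$, a convex function of $|S\cap Z|$ is supermodular.
- **(F2)** The product of two non-negative supermodular functions is supermodular if both are non-decreasing or both are non-increasing.

For (F2) in the non-decreasing case, the marginal of $gh$ is $g(S+u)(h(S+u)-h(S))+h(S)(g(S+u)-g(S))$, and all four factors are non-negative and non-decreasing in $S$. The other case follows by taking complements.

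### 1.3 Our Contribution

All algorithms in our results are deterministic. The query types and orderings are recalled in Section 2. Q-Type 3 is the most permissive query type.

**Theorem 1.1.** *Let $k\ge1$ and $n\ge4k$. No double-sided myopic algorithm on $n$ items, even with adaptive priorities and Q-Type 3 queries, has approximation ratio greater than $\frac{k+1}{3k+1}$.*

Thus double greedy attains the best constant in the whole framework. The hard function is given by a formula and depends on the algorithm. The priority bounds of [7] each use one function, up to the names of the items. For Q-Type 2 we obtain that form as well.

**Theorem 1.2.** *For every $k\ge1$ there is a single function on $4k$ items such that every Q-Type 2 adaptive priority algorithm has ratio at most $\frac{k+1}{3k+1}$ on some relabeling of it.*

The next three theorems give the best ratio on $n$ items. In each of them the algorithm uses only Q-Type 1, and the inapproximation holds for Q-Type 3.

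**Theorem 1.3.** *For $n\ge3$, the best ratio of an online algorithm is exactly $\dfrac1{1+2\cos(\pi/n)}$.*

**Theorem 1.4.** *The best ratio of a fixed priority algorithm is $\frac13+\Theta\big(\frac1{n\log n}\big)$.*

**Theorem 1.5.** *The best ratio of an adaptive priority algorithm is $\frac13+\Theta\big(\frac1n\big)$.*

| Ordering | Bound in [7], Q-Type 2 | Bound in [7], Q-Type 3 | Best ratio, any Q-Type |
|---|---|---|---|
| Online | $0.385$ | $0.385$ | $\frac13+\frac{\pi^2}{9n^2}+O(n^{-4})$ |
| Fixed priority | $0.428$ | $0.450$ | $\frac13+\Theta(\frac1{n\log n})$ |
| Adaptive priority | $0.432$ | none | $\frac13+\Theta(\frac1n)$ |

The proof of Theorem 1.1, in Section 5.1, can be read directly after Section 2.1.

## 2 The Double-Sided Myopic Algorithms Framework

### 2.1 Relevant Queries and Priority Models

An algorithm knows $n$. In step $t$ it receives an item $u_t$ and irrevocably accepts or rejects it. Let $X_t$ and $Y_t$ be the accepted and rejected sets after step $t$, and let $\mathcal N_t=X_t\cup Y_t$. The output is $X_n$. The *description* of an undecided item $u$ in step $t$ depends on the query type.

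- **Q-Type 1:** $\rho(u|X_{t-1})$ and $\bar\rho(u|Y_{t-1})$.
- **Q-Type 2:** $\rho(u|X_s)$ and $\bar\rho(u|Y_s)$ for all $s<t$.
- **Q-Type 3:** $\rho(u|S)$ and $\bar\rho(u|S)$ for all $S\subseteq\mathcal N_{t-1}$.

The algorithm learns the description of $u_t$, together with the function values that define those marginals. Its decision is an arbitrary function of all that it has seen. There are three ways to choose $u_t$.

- **Online:** the adversary chooses it.
- **Fixed priority:** it minimizes a function of $(\rho(u|\emptyset),\bar\rho(u|\emptyset))$ chosen in advance.
- **Adaptive priority:** it minimizes a function of the current description, chosen anew in each step.

The adversary breaks ties. Our inapproximations allow any priority function, and our algorithms use injective ones, as [7] asks for fixed priorities.

### 2.2 The Loss of a Decision

Put $a_t=\rho(u_t|X_{t-1})$ and $b_t=\bar\rho(u_t|Y_{t-1})$. The *loss* of step $t$ is $b_t^+$ if $u_t$ is accepted and $a_t^+$ if it is rejected. Let $L_t$ be the total loss of the first $t$ steps, and let
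$$P_t=f(X_t),\qquad Q_t=\bar f(Y_t),\qquad \mathrm{OPT}_t=\max\{f(S):X_t\subseteq S\subseteq\mathcal N\setminus Y_t\}.$$
Accepting adds $a_t$ to $P$, and rejecting adds $b_t$ to $Q$. At the end, $P_n=Q_n=\mathrm{OPT}_n=\mathrm{ALG}$.

**Lemma 2.1** ([4])**.** *For any decisions, $a_t+b_t\ge0$ and $\mathrm{OPT}\le\mathrm{OPT}_t+L_t$.*

*Proof.* If $X_{t-1}\subseteq S\subseteq\mathcal N\setminus(Y_{t-1}+u_t)$, submodularity gives $-b_t\le\rho(u_t|S)\le a_t$. So forcing $u_t$ into a solution costs at most $b_t^+$, and forcing it out costs at most $a_t^+$. Sum over the steps. ∎

### 2.3 The Offer Game

We will show that an adversary can turn the entire loss into an actual gap between OPT and ALG. In the *offer game*, the adversary names pairs $(a_t,b_t)$ of non-negative numbers, and each pair is accepted or rejected before the next is named. The game is symmetric under exchanging $a$ with $b$ and acceptance with rejection.

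After $m$ offers, attach the pairs to items $V=\{u_1,\dots,u_m\}$, and let $X$ and $Y$ be the accepted and rejected items. Write $a(S)=\sum_{u\in S}a_u$, and likewise $b(S)$. Put
$$P=a(X),\qquad Q=b(Y),\qquad L=b(X)+a(Y),\qquad M=\max(P,Q).$$
Let $W=\mathcal N\setminus V$, and define three modular functions on $2^{\mathcal N}$:
$$\begin{aligned}
K(S)&=M+a(Y\cap S)+b(X\setminus S),\\
d_0(S)&=M-P+(a+b)(X\setminus S),\\
d_1(S)&=M-Q+(a+b)(Y\cap S).
\end{aligned}$$
All three are non-negative, $d_0$ is non-increasing, and $d_1$ is non-decreasing. Moreover,
$$K(S)-d_0(S)=a(V\cap S),\qquad K(S)-d_1(S)=b(V\setminus S).\tag{1}$$
Finally, $K(S)=M$ if $S\cap V=X$, and $K(S)=M+L$ if $S\cap V=Y$.

## 3 The Exact Ratio for the Online Case

Let $n\ge3$, $\theta=\pi/n$ and $c=2\cos\theta$. For $0\le t\le n-2$ define
$$\gamma_t=\frac{\cos((t+2)\theta/2)}{\cos(t\theta/2)},\qquad \lambda_t=\frac{\cos((t-2)\theta/2)}{\cos(t\theta/2)}.$$
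These equal $\cos\theta\mp\sin\theta\tan(t\theta/2)$. Hence $\gamma_t+\lambda_t=c$, the sequence $\gamma_t$ decreases to $\gamma_{n-2}=0$, and $\lambda_t$ increases, with $\lambda_1=1$. The sum-to-product formula gives
$$1+\gamma_t=\frac{2\cos(\theta/2)\cos((t+1)\theta/2)}{\cos(t\theta/2)},\qquad 1+\lambda_t=\frac{2\cos(\theta/2)\cos((t-1)\theta/2)}{\cos(t\theta/2)}.$$
So for $1\le t\le n-2$,
$$\lambda_t=\frac{1+\lambda_{t-1}}{1+\gamma_{t-1}},\qquad \gamma_{t-1}=\frac{1+\gamma_t}{1+\lambda_t}.\tag{2}$$

### 3.1 Adversarial Strategy

**Lemma 3.1.** *No Q-Type 3 online algorithm has ratio greater than $1/(1+c)$.*

*Proof.* We first force $L=cM>0$ in the offer game with $n-2$ offers. Offer $(1,1)$, and assume by symmetry that it is accepted. While all offers are accepted, we maintain $Q=0$ and $L=\lambda_tP$ after $t$ offers. This holds for $t=1$.

For $2\le t\le n-2$, the $t$-th offer is $(\gamma_{t-1}P,\,P)$. If it is rejected, then $Q=P$ and $L=(\lambda_{t-1}+\gamma_{t-1})P=cM$, and we make all remaining offers $(0,0)$. If it is accepted, the invariant persists by (2). If all offers are accepted, then $L=\lambda_{n-2}P=cM$.

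We play this strategy against the algorithm by answering its queries with $f(S)=a(S)$ and $\bar f(S)=b(S)$ for $S\subseteq\mathcal N_t$. Two items $W$ remain at the end. Define
$$f(S)=K(S)-[W\cap S=\emptyset]\,d_0(S)-[W\subseteq S]\,d_1(S).$$
This function is submodular by (F1) and (F2). By (1), it is non-negative and agrees with every answer given. Since $f\le K$, the algorithm obtains at most $M$. But $f(Y+w)=M+L$ for $w\in W$. ∎

### 3.2 A Matching Algorithm

Define
$$\Phi_t(P,Q)=\lambda_t\max(P,Q)+\gamma_t\min(P,Q)=c\max(P,Q)-\gamma_t|P-Q|.$$
In each step $t\le n-2$, the algorithm makes the decision that maximizes $\Phi_t(P_t,Q_t)-L_t$.

In step $n-1$, with items $u,w$ left, Q-Type 1 reveals the values of all four completions. They are $f(X)$, $f(X+u)$, $\bar f(Y+u)=f(X+w)$ and $\bar f(Y)=f(X+u+w)$. The algorithm follows the best one.

*Proof of Theorem 1.3.* By Lemma 3.1 it remains to analyze this algorithm. We claim that $\Phi_t(P_t,Q_t)-L_t$ never decreases. Fix $1\le t\le n-2$, and abbreviate $a=a_t$, $b=b_t$, $\gamma=\gamma_t$, $\lambda=\lambda_t$. By symmetry assume $z=P_{t-1}-Q_{t-1}\ge0$. By (2), replacing $\Phi_{t-1}$ with $\Phi_t$ at the current point gains
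$$(\gamma_{t-1}-\gamma)z=\frac{1-\lambda\gamma}{1+\lambda}\,z\ge0.\tag{3}$$

If $a$ or $b$ is negative, the other is positive. One decision then has no loss and does not decrease $\Phi_t$.

Otherwise, accepting and rejecting change $\Phi_t-L$ by, respectively,
$$I_+=\lambda a-b,\qquad I_-=\gamma\min(b,z)+\lambda(b-z)^+-a.$$
Since $\lambda\ge1$ and $\lambda\gamma\le c^2/4\le1$,
$$I_++\lambda I_-=(\lambda\gamma-1)\min(b,z)+(\lambda^2-1)(b-z)^+\ge-(1-\lambda\gamma)z.$$
So $\max(I_+,I_-)$ is at least the negative of (3), which proves the claim.

Initially $\Phi_0\ge0$, so $L_{n-2}\le c\max(P_{n-2},Q_{n-2})$. The last two steps give $\mathrm{ALG}=\mathrm{OPT}_{n-2}\ge\max(P_{n-2},Q_{n-2})$. Lemma 2.1 now yields $\mathrm{OPT}\le(1+c)\mathrm{ALG}$. ∎

## 4 Tight Bounds for Fixed Priority Algorithms

Throughout this section $n$ is sufficiently large.

### 4.1 Concealing the Offers

Call a strategy in the offer game *admissible* if it makes at least one offer and satisfies three conditions:

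1. All offers lie in $[0,1]^2$.
2. $a_t=1$ up to and including the first acceptance.
3. $b_t=1$ up to and including the first rejection.

**Lemma 4.1.** *If an admissible strategy forces $L\ge c'M$ within $(n-2)/4$ offers, then no Q-Type 3 fixed priority algorithm has ratio greater than $1/(1+c')$.*

*Proof.* Let $x^*$ be the first accepted item and $y^*$ the first rejected item. Put
$$e_0(S)=[x^*\notin S]\max_{u\in V\cap S}(1-a_u),\qquad e_1(S)=[y^*\in S]\max_{u\in V\setminus S}(1-b_u).$$
An empty maximum is zero, and $e_0$ or $e_1$ is zero if the corresponding item does not exist. Let $\alpha=M+b(X)$ and $\beta=M+a(Y)$. Both are at least $1$. Define
$$f(S)=K(S)-(d_0-e_0)(S)\Big(1-\frac{|W\cap S|}\alpha\Big)^+-(d_1-e_1)(S)\Big(1-\frac{|W\setminus S|}\beta\Big)^+.$$
Since $M,L\le m$, we have $|W|\ge3m+2\ge\lceil\alpha\rceil+\lceil\beta\rceil$. So at most one of the two factors involving $W$ is non-zero, and (1) gives $f\ge0$.

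The contribution of $x^*$ to $d_0-e_0$ is
$$[x^*\notin S]\big(b_{x^*}+1-\max_{u\in V\cap S}(1-a_u)\big).$$
The maximum is a non-decreasing submodular function with values in $[0,1]$. By (F2), $d_0-e_0$ is therefore non-negative, non-increasing and supermodular. Symmetrically, $d_1-e_1$ is non-negative, non-decreasing and supermodular. Hence $f$ is submodular and $f\le K$.

For $S\subseteq V$ we have $f(S)=a(S)+e_0(S)$. In particular, $f(\emptyset)=0$ and $f(\{u\})=1$ for $u\in V$. For $w\in W$ we get $f(\{w\})=\alpha-\alpha(1-1/\alpha)=1$. The same holds for $\bar f$. All items thus have equal priority, and the adversary may present $u_1,\dots,u_m$ first.

The values of $f$ on subsets of $\mathcal N_t$ are determined before the decision on $u_t$. Indeed, either $x^*$ is already known, or $a_1=\dots=a_t=1$ and $e_0$ vanishes on these subsets. The same applies to $\bar f$. So the adversary can answer all queries while it plays the strategy.

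The algorithm obtains at most $M$, while $Y$ together with $\lceil\alpha\rceil$ items of $W$ has value $M+L$. ∎

### 4.2 Adversarial Strategy

**Lemma 4.2.** *Let $\epsilon=10^6/(n\ln n)$. An admissible strategy forces $L\ge(2-3\epsilon)M$ within $n/5$ offers.*

*Proof.* Track the quantities
$$z=P-Q,\qquad E=L-P-Q+\epsilon P.$$
Accepting $(a,b)$ changes $(z,E)$ by $(a,\ b-a+\epsilon a)$. Rejecting it changes $(z,E)$ by $(-b,\ a-b)$.

Offer $(1,1)$ and assume by symmetry that it is accepted. Then $z=1$, $E=\epsilon$, and $P\ge1$ from now on. Since $(2-\epsilon)P-L=z-E$, we are done whenever $z\ge0$ and $z-E\le2\epsilon$.

**Stage 1.** Until the first rejection, or until $E\ge z$, offer $(1-g,1)$ with $g=\min(E,\frac34)$. Each acceptance at least doubles $E$ until $E\ge\frac34$. After that, each acceptance raises $E-z$ by at least $\frac12$. So the stage has $O(\log n)$ offers. Either we are done, or a rejection leaves $E\ge0$ and $z=z_*$ with $0\le z_*=O(\log n)$. Conditions 2 and 3 of admissibility are now met.

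**Stage 2.** Let $\eta=10\sqrt{\ln n/n}=\sqrt\epsilon\,\ln n/100$. Define $\sigma_j$ for $j\in\mathbb Z$ by
$$\sigma_0=0,\qquad \sigma_{j+1}-\sigma_j=\Delta_j:=\frac{(\sigma_j^+)^2+\epsilon}8.$$
Thus $\sigma_j\ge j\epsilon/8$, with equality for $j\le1$. Let $r$ count the rejections in this stage, and let $j$ be the number of acceptances in this stage minus $r$. While $z>\epsilon$ and $\sigma_j<\eta$, offer
$$\big((\eta-\delta)z,\ \eta z\big),\qquad\text{where }\ \delta=\sigma_j-(1-\eta)\sigma_{j-1}=\Delta_{j-1}+\eta\sigma_{j-1}.$$
We maintain the two invariants
$$0\le z\le z_*e^{\eta j-\eta^2r/2},\qquad E\ge\sigma_jz.\tag{4}$$

*The first invariant.* Before an offer, $z>\epsilon$ and (4) give $\eta j\ge-2\ln n$, that is, $j\ge-200/\sqrt\epsilon$. Hence $\sigma_{j-1}\ge-26\sqrt\epsilon\ge-\eta/2$. Also $0<\Delta_{j-1}\le\eta^2/4$. Therefore
$$\eta/2\le\eta-\delta\le\eta+\eta^2/2.$$
An acceptance multiplies $z$ by $1+\eta-\delta\le e^\eta$. A rejection multiplies it by $1-\eta\le e^{-\eta-\eta^2/2}$.

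*The second invariant.* A rejection preserves it by the definition of $\delta$. An acceptance preserves it if $\sigma_j+\delta+\epsilon(\eta-\delta)\ge\sigma_{j+1}(1+\eta-\delta)$. This rearranges to
$$\delta\sigma_{j+1}+\epsilon(\eta-\delta)\ \ge\ \Delta_j-\Delta_{j-1}+\eta(\Delta_{j-1}+\Delta_j).\tag{5}$$

- If $j\le0$, the right side of (5) is $\epsilon\eta/4$. We have $\delta\sigma_{j+1}=\frac\epsilon8\sigma_{j+1}+\eta\sigma_{j-1}\sigma_{j+1}\ge-\frac{\epsilon\eta}{16}-\frac{\epsilon^2\eta}{64}$ and $\epsilon(\eta-\delta)\ge\epsilon\eta/2$. So (5) holds.
- If $j\ge1$, then $\Delta_j-\Delta_{j-1}=\Delta_{j-1}(\sigma_j+\sigma_{j-1})/8\le\eta\Delta_{j-1}/4$. The right side of (5) is thus at most $3\eta\Delta_{j-1}$. The left side is at least $\eta\sigma_{j-1}^2+\epsilon\eta/2\ge4\eta\Delta_{j-1}$.

*Length of the stage.* At index $\lceil8/\sqrt\epsilon\rceil$ we have $\sigma_j\ge\sqrt\epsilon$. Whenever $0<\sigma_j<\eta$, we have $1/\sigma_j-1/\sigma_{j+1}\ge1/(8+\sigma_j)\ge1/9$. So $j$ never exceeds $18/\sqrt\epsilon$, and
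$$z_*e^{\eta j}\le z_*n^{0.18}\le n^{1/5}.$$
In particular, all offers lie in $[0,1]^2$. Before each offer, (4) gives $\eta^2r/2\le\ln(n^{1/5}/\epsilon)\le2\ln n$, so $r\le n/25$. The stage therefore has $2r+j\le n/10$ offers.

If it ends with $z\le\epsilon$, then $E\ge-z$, and we are done. Otherwise it ends with $E\ge\eta z$ and $0<z\le n^{1/5}$.

**Stage 3.** Let $\ell=\lceil2/\eta\rceil$. Start two counters at $p=\ell^2$ and $q=\ell^2+\ell$, and fix
$$h=\frac z{T(q)-T(p)}\le\frac z{\ell^3}.$$
Repeatedly offer $(hp,hq)$. Decrease $p$ by one on acceptance and $q$ by one on rejection, and stop when $pq=0$. This takes $O(n/\ln n)$ offers, and each coordinate is at most $2z/\ell\le\eta z\le1$.

The quantities $L+hpq$, $P+hT(p)$ and $Q+hT(q)$ stay constant. By the choice of $h$, the last two have a common value $U$, which bounds the final $M$. In terms of the values at the start of the stage,
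$$2U-L_{\rm final}=\epsilon P-E+h\,\frac{(q-p)^2+p+q}2\le\epsilon P-\eta z+\frac{2z}\ell\le\epsilon U.$$
Hence $L_{\rm final}\ge(2-\epsilon)M$. The three stages use at most $n/5$ offers in total. ∎

### 4.3 A Matching Algorithm

Put $s_t=\max(a_t,b_t)$, $z_t=P_t-Q_t$ and $G_t=P_t+Q_t-L_t$. Lemma 2.1 gives $|a_t|,|b_t|\le s_t$ and $\mathrm{OPT}\le3\,\mathrm{ALG}-G_n$. Also $2\,\mathrm{ALG}\le P_0+Q_0+\sum_ts_t$. So for $0\le\delta\le1$,
$$G_n\ge P_0+Q_0+\delta\sum_ts_t\quad\Longrightarrow\quad\mathrm{OPT}\le(3-2\delta)\,\mathrm{ALG}.\tag{6}$$

Double greedy ensures that $G_t$ does not decrease. We gain more by adding a convex function of $z_t$, which costs nothing at the end because $z_n=0$.

**Lemma 4.3.** *Let $z=z_{t-1}$. Suppose that $|d|\le\frac12$, $\kappa\ge0$, and $\psi(z+h)\ge\psi(z)+dh+\kappa h^2/2$ whenever $|h|\le s_t$. Then one of the two decisions gives*
$$G_t+\psi(z_t)\ge G_{t-1}+\psi(z)+\tfrac15\kappa s_t^2-\tfrac23d^2s_t.$$

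*Proof.* Drop the index $t$. Accepting and rejecting change $G+\psi$ by
$$I_+\ge(1+d)a-b^++\kappa a^2/2,\qquad I_-\ge(1-d)b-a^++\kappa b^2/2.$$
By symmetry let $s=a\ge b$. If $b<0$, then $I_+\ge\kappa s^2/2$. Otherwise $I_++(1+d)I_-\ge\kappa s^2/2-d^2s$. Divide by $2+d\in[\frac32,\frac52]$. ∎

Define the *size* of a pair $(a,b)$ as the least number $2^i$, $i\in\mathbb Z$, with $2^i\ge\max(a,b)$. If $\max(a,b)\le0$, the size is $0$. There are countably many sizes, so some injective priority function prefers larger sizes. Submodularity gives two further facts.

- The size of an undecided item's pair $(\rho(u|X_t),\bar\rho(u|Y_t))$ never increases with $t$.
- If all these sizes are at most $\mu$ after step $t$, then $|z_t|\le n\mu$. Indeed, $X_t$ and $\mathcal N\setminus Y_t$ differ exactly by the undecided items.

*Proof of Theorem 1.4.* Lemmas 4.1 and 4.2 give the upper bound $1/(3-3\epsilon)$.

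For the algorithm, order the items by decreasing initial size. If the first size is $0$, all losses vanish and any output is optimal. Otherwise rescale so that the first size is $1$. Then $s_1>\frac12$, and always $s_t\le1$ and $|z_t|\le n$. Set
$$\nu=\frac1{\ln n},\qquad \tau=\sqrt{\frac\nu{5n}},\qquad \omega=\frac\tau{60},\qquad \psi_t(z)=\omega\Big(1+\frac tn\Big)|z|^{1+\nu}.$$
In step $t$, make the decision that maximizes $\Pi_t=G_t+\psi_t(z_t)$.

If $s_t=0$, then $\Pi_t\ge\Pi_{t-1}$. Otherwise write $s=s_t$, $z=z_{t-1}$ and $y=|z|+s$. Lemma 4.3 applies to $\psi_t$ with $\kappa=\omega\nu y^{\nu-1}$ and $d=\psi_t'(z)$, since $|d|\le4\omega|z|^\nu\le4e\omega\le\frac12$. As $d^2\le16e\,\omega^2y^\nu$, we get
$$\Pi_t-\Pi_{t-1}\ge\frac{\omega|z|^{1+\nu}}n+\frac{\omega\nu y^{\nu-1}s^2}5-30\,\omega^2y^\nu s.$$

The first two terms sum to at least $\omega\tau y^\nu s$. If $|z|\le s$, the second term suffices, since $y\le2s$ and $\nu/10\ge\tau$. If $|z|>s$, use $|z|^{1+\nu}\ge y^{1+\nu}/4$ and the inequality of arithmetic and geometric means. Therefore
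$$\Pi_t-\Pi_{t-1}\ge\frac{\omega\tau}2\,y^\nu s\ge\frac{\nu\,s^{1+\nu}}{600\,n}.$$

By convexity, $\sum_ts_t^{1+\nu}\ge n^{-\nu}(\sum_ts_t)^{1+\nu}\ge\frac1{2e}\sum_ts_t$. Since $\Pi_0\ge P_0+Q_0$ and $\Pi_n=G_n$, (6) applies with $\delta=1/(1200\,e\,n\ln n)$. ∎

## 5 A $\frac13$ Inapproximation for Adaptive Priority Algorithms

An adaptive algorithm can react to any difference among the undecided items, so we keep all of them identical. Each will have current marginals $(k-|X|,\ k-|Y|)$, where $X$ and $Y$ are the items accepted and rejected so far. We must also hide the extra items $W$ that the optimal solution needs.

### 5.1 The Construction for Q-Type 3

Let $V=\{u_1,\dots,u_{2k}\}$ be ordered by index and partitioned into sets $A$ and $R$ of size $k$. Let $W=\mathcal N\setminus V$, so $|W|\ge2k$. For $u\in V$, let $V_u$ consist of $u$ and all later items of $V$. Define $f=H-D_0-D_1$, where
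$$\begin{aligned}
H(S)&=T(k)+\sum_{x\in A\setminus S}|R\cap V_x|+\sum_{y\in R\cap S}|A\cap V_y|,\\
D_0(S)&=\sum_{x\in A\setminus S}\big(|V_x\setminus S|-|W\cap S|\big)^+,\\
D_1(S)&=\sum_{y\in R\cap S}\big(|V_y\cap S|-|W\setminus S|\big)^+.
\end{aligned}$$
Passing from $f$ to $\bar f$ exchanges the roles of $A$ and $R$.

**Lemma 5.1.** *The function $f$ has the following properties.*

1. *It is non-negative and submodular, and $f(\emptyset)=\bar f(\emptyset)=0$.*
2. *Let $t<2k$ and $S\subseteq\{u_1,\dots,u_t\}$. Every item $u\in\mathcal N\setminus\{u_1,\dots,u_t\}$ satisfies*
$$\rho(u|S)=k-|A\cap S|,\qquad \bar\rho(u|S)=k-|R\cap S|.$$
3. *$\mathrm{OPT}\ge T(k)+k^2$.*

*Proof.* The function $H$ is modular. The term of $D_1$ belonging to $y$ equals
$$[y\in S]\,\big(|S\cap(V_y\cup W)|-|W|\big)^+,$$
which is supermodular by (F1) and (F2). The same holds for $D_0$ by complementation. So $f$ is submodular.

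Let $S\subseteq V$. Then $D_1(S)=0$, because $|W|\ge2k$. Using $\sum_{x\in A}|A\cap V_x|=T(k)$ and $|V_x\setminus S|=|A\cap V_x|+|R\cap V_x|-|S\cap V_x|$, we find
$$\begin{aligned}
f(S)&=\sum_{u\in S}|A\cap V_u|+\sum_{x\in A\setminus S}|S\cap V_x|\\
&=\sum_{u\in S}\big(k-|\{x\in A\cap S: x\text{ precedes }u\}|\big).
\end{aligned}\tag{7}$$
Thus $f(\emptyset)=0$, and $f(S)\ge0$ when $S\cap W=\emptyset$. By symmetry, $\bar f(\emptyset)=0$, and $f(S)\ge0$ when $W\subseteq S$. For fixed $S\cap V$, the value $f(S)$ is a concave function of $|S\cap W|$. So $f\ge0$ everywhere, which proves property 1.

For $u\in V$, the first formula in property 2 follows from (7). Now let $u\in W$. Adding $u$ to $S$ does not change $H$. It leaves $D_1$ at zero, because $|S|\le2k-1\le|W|-1$. It lowers each term of $D_0$ by exactly one, because $x\in V_x\setminus S$. Hence $\rho(u|S)=|A\setminus S|=k-|A\cap S|$. The formula for $\bar\rho$ is symmetric.

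For property 3, let $S$ consist of $R$ and $k$ items of $W$. Then $|V_x\setminus S|\le k=|W\cap S|$ and $|V_y\cap S|\le k\le|W\setminus S|$, so $D_0(S)=D_1(S)=0$. The two sums in $H(S)$ together count every pair in $A\times R$ once. So $f(S)=T(k)+k^2$. ∎

*Proof of Theorem 1.1.* The adversary declares $f(\emptyset)=\bar f(\emptyset)=0$. In step $t$ it gives every undecided item $u$ the description
$$\rho(u|S)=k-|X_{t-1}\cap S|,\qquad \bar\rho(u|S)=k-|Y_{t-1}\cap S|\qquad(S\subseteq\mathcal N_{t-1}).$$
All descriptions coincide, so every priority function produces a tie. Call the item presented $u_t$.

The adversary continues until the first step $m$ after which $|X_m|=k$ or $|Y_m|=k$. Then $m\le2k-1$. By symmetry assume $|X_m|=k$. Choose any $2k-m$ undecided items as $u_{m+1},\dots,u_{2k}$, and set
$$A=X_m,\qquad R=Y_m\cup\{u_{m+1},\dots,u_{2k}\}.$$

Let $f$ be the function of Lemma 5.1. By property 2, in each of the first $m$ steps every undecided item has exactly the description that was announced. So the algorithm makes the same first $m$ decisions on $f$.

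Its output $S$ contains $A$ and avoids $Y_m$. The first sum in $H(S)$ is therefore empty. Every item of $R\cap S$ comes after all of $A$, so the second sum is zero. Hence $f(S)\le H(S)=T(k)$, and
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac{T(k)}{T(k)+k^2}=\frac{k+1}{3k+1}.\qquad∎$$

### 5.2 A Single Function for Q-Type 2

*Proof of Theorem 1.2.* Partition $\mathcal N$ into sets $A,R,W$ of sizes $k,k,2k$. With $p=|A\setminus S|$, $q=|R\cap S|$ and $j=|W\cap S|$, define
$$f(S)=T(k)+pq-T(p-j)-T(q+j-2k).$$
The term $pq$ is a directed cut function, so $f$ is submodular by (F1). It is concave in $j$ and non-negative at $j=0$ and $j=2k$, hence non-negative. Complementation again exchanges $A$ and $R$.

For $S\subsetneq A$, direct substitution gives $\rho(u|S)=k-|S|$, whether $u$ lies in $A\setminus S$, in $R$ or in $W$. Likewise $\bar\rho(u|S)=k-|S|$ for $S\subsetneq R$ and all $u\notin S$.

So all undecided items have the same Q-Type 2 description as long as $X_t\subsetneq A$ and $Y_t\subsetneq R$. The adversary labels each accepted item as a member of $A$ and each rejected item as a member of $R$, until one of these sets is exhausted. Every completion then has $pq=0$ and value at most $T(k)$. The choice $p=q=j=k$ has value $T(k)+k^2$. ∎

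### 5.3 A Matching Algorithm

*Proof of Theorem 1.5.* Theorem 1.1 with $k=\lfloor n/4\rfloor$ gives the upper bound $\frac13+\frac2{9k+3}$.

For the algorithm, let $n\ge2$ and use the notation of Section 4.3. Always take an item whose current pair of marginals has the largest size, and call this size $\mu_t$. The sequence $\mu_t$ is non-increasing, and $|z_{t-1}|\le n\mu_t$. Once $\mu_t=0$, we have $z_{t-1}=0$ and all further marginals vanish, so we may end the analysis there.

While $\mu_t>0$, we have $s_t\le\mu_t<2s_t$. With $\mu_0=\mu_1$, set
$$w_t=2(2n-t)\mu_t,\qquad \psi_t(z)=\frac{z^2}{2w_t}.$$
In step $t$, make the decision that maximizes $\Pi_t=G_t+\psi_t(z_t)$.

Let $z=z_{t-1}$. Lemma 4.3 applies to $\psi_t$ with $d=z/w_t\in[-\frac12,\frac12]$ and $\kappa=1/w_t\ge1/(8ns_t)$. Since $w_{t-1}\ge w_t+2\mu_t$ and $w_t\ge2n\mu_t$,
$$\psi_t(z)-\psi_{t-1}(z)\ge d^2\mu_t\,\frac{w_t}{w_t+2\mu_t}\ge\frac23d^2s_t.$$
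This cancels the negative term in Lemma 4.3 and leaves $\Pi_t-\Pi_{t-1}\ge s_t/(40n)$. By (6), $\mathrm{OPT}\le(3-\frac1{20n})\mathrm{ALG}$. ∎

## 6 Discussion and Open Problems

No combination of memory, ordering and relevant queries improves the constant of deterministic double greedy. The ordering determines the lower-order term. Additional queries do not change the online ratio at all, and they change the lower-order term of the priority models by at most a constant factor.

Several questions remain. Our hard functions are explicit, but in general they are not cut functions, so the results do not determine the best myopic ratio for Max-Di-Cut. We have not determined the constants in Theorems 1.4 and 1.5, or whether Theorem 1.2 extends to Q-Type 3. Finally, our adversaries depend on the algorithm's decisions. They do not address the question in [7] of whether randomized myopic algorithms with unlimited relevant queries are limited to $\frac12$.
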